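# The Price of Linearity in Observer Design for Switched Differential-Algebraic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impulsive observer of Tanwani and Trenn for detectable switched differential-algebraic equations (DAEs) resets a copy of the system by a linear function of local estimates, each known up to a relative error. We ask how much larger these errors could be if the resets were arbitrary causal functions of the estimates. For regular modes, a known switching signal, worst-case errors and local estimates of dimension at most $r$, the largest possible factor has exact order $\sqrt{\log r/\log\log r}$. The upper bound does not depend on the system matrices, the switching signal or the state dimension. It comes with an explicit linear observer which, after this tightening of the accuracies, matches the error decay of any competitor. The lower bound is attained by periodically switched ordinary differential equations of dimension at most $r$.

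## 1. Introduction

A switched DAE may reveal its state only in pieces. Each mode exposes one component, through the smooth part of the output or through a Dirac impulse at the switching instant, and an observer has to assemble these components. Such observers were developed by Tanwani, Shim and Liberzon (2013) for switched ordinary differential equations (ODEs), and by Tanwani and Trenn (2017, 2019) for determinable and detectable switched DAEs.

In the design of Tanwani and Trenn (2019), the locally observable part $z_k$ of the estimation error is available as an estimate $\hat z_k$ with $|\hat z_k-z_k|\le\varepsilon_k|z_k|$. A system copy is corrected by linear combinations of these estimates, and convergence is obtained for sufficiently small $\varepsilon_k$. For the smooth part of the output, small $\varepsilon_k$ can be bought with high gains. For Dirac impulses, the sensor sets the limit. It is thus natural to ask how much of the required accuracy is due to the system, and how much to the linearity of the corrections. A scalar example shows that linearity does cost something.

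**Example 1.** Let $\dot x=(\log2)x$, $y=x$, with corrections $\xi_k$ at integer times and $\varepsilon_k=\varepsilon<1$. The error satisfies $e_{k+1}=2e_k-\xi_{k+1}$, and $z_k=e_k$. By Proposition 5 below, no linear observer converges if $\varepsilon\ge1/\sqrt3$.

On the other hand, if $|e_k|\le R$ is known, then $\hat z_k$ confines $e_k$ to an interval of length at most $2\varepsilon R/(1+\varepsilon)$. Resetting to its midpoint gives $|e_{k+1}|\le2\varepsilon R/(1+\varepsilon)$. The first estimate supplies an initial interval, so this nonlinear observer converges for every $\varepsilon<1$.

Relative errors are familiar from logarithmic quantization, where sharp thresholds are known for quadratic stabilization of time-invariant systems (Elia and Mitter, 2001; Fu and Xie, 2005). Those thresholds concern a particular stability certificate. Nonlinear and linear designs have been compared under integral quadratic constraints (Petersen, Ugrinovskii and Savkin, 2000), but such constraints allow errors that violate a pointwise bound. For pointwise parametric uncertainty, nonlinear controllers can be strictly better (Petersen, 1985). In statistics, linear estimates are optimal up to logarithmic factors on intersections of ellipsoids (Juditsky and Nemirovski, 2018). There the noise model is fixed in advance, whereas each reset of our observer changes the errors that can occur later.

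The contribution of this paper is to determine the order of the largest advantage of nonlinear observers in this setting. If all $z_k$ have dimension at most $r$, the advantage in tolerable error is $O(\sqrt{\log r/\log\log r})$, and this order is attained. In particular, it is bounded for fixed $r$, however large the state space is. To our knowledge, neither bound was known.

The main difficulty is to defeat an arbitrary observer while respecting every pointwise error bound, with no loss that grows with the horizon. For this we adapt the density and rearrangement method by which Guo, Fang and Lu (2026) proved the Komlós conjecture; see also Smirnov and Vershynin (2026) and Karingula and Lovett (2026). The matching example uses a prediction rule of Cover (1965).

Section 2 describes the systems and observers, and Section 3 states the main result. Section 4 treats linear observers, Section 5 bounds the error of arbitrary observers, and Section 6 proves sharpness. The geometric arguments are collected in the Appendix.

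## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|\cdot\|_1$ for the $\ell^1$ norm of a vector, and $|v|_G^2=v^\top Gv$. Logarithms are natural unless a base is shown.

### 2.1. Switched DAEs

Consider

$$E_\sigma\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x+D_\sigma u,\tag{1}$$

with state dimension $n$ and known switching times $0=t_0<t_1<\cdots$, where $t_k\to\infty$. Mode $k$ is active on $[t_k,t_{k+1})$, and each pair $(E_k,A_k)$ is regular. Solutions are piecewise-smooth distributions.

We use two facts from Tanwani and Trenn (2019, Section 4 and Appendix A). First, homogeneous solutions satisfy $x(t_k^-)=\Phi_kx(0^-)$ and $x(t^+)=\Phi(t)x(0^-)$, where $\Phi_0=I$ and

$$\Phi(t)=\mathrm e^{A_k^{\rm diff}(t-t_k)}\Pi_k\Phi_k\quad(t_k\le t<t_{k+1}),\qquad\Phi_{k+1}=\Phi(t_{k+1}^-).$$

Here $\Pi_k$ is the consistency projector and $A_k^{\rm diff}$ the flow matrix of mode $k$.

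Second, the values $x(t_k^-)$ for which the homogeneous output, including its impulses, vanishes on $[t_k,t_{k+1})$ form a subspace $\mathcal W_k$. Let the columns of $Z_k\in\mathbb R^{n\times r_k}$ be an orthonormal basis of $\mathcal W_k^\perp$.

### 2.2. Impulsive observers

A copy of (1), with state $\hat x$, is driven by the same input. For each $k\ge1$, a correction $\xi_k$ is subtracted from $\hat x(t_k^-)$. Let $e=\hat x-x$, let $e_k$ be its value at $t_k^-$ after the correction, and put $z_k=Z_k^\top e_k$.

**Assumption 1 (Accuracy $\varepsilon$).** For a given sequence $\varepsilon=(\varepsilon_k)$ in $(0,1)$, the information supplied at time $t_{k+1}$ is a vector $\hat z_k$ with

$$|\hat z_k-z_k|\le\varepsilon_k|z_k|.\tag{2}$$

Any vector satisfying (2) may occur.

This is Assumption 2 of Tanwani and Trenn (2019), read in the worst-case sense.

**Definition 2.** An *observer* is a sequence of maps $\xi_k=\xi_k(\hat z_0,\dots,\hat z_{k-1})$. It is *linear* if all these maps are linear. It *converges at accuracy $\varepsilon$* if there is a class $\mathcal{KL}$ function $\beta$ such that $|e(t^+)|\le\beta(|e_0|,t)$ for all $t\ge0$, all $e_0$ and all estimates satisfying (2). Its *worst-case error* $\mathcal E(t)$ is the supremum of $|e(t^+)|$ over these estimates and over $|e_0|\le1$.

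No continuity or memory restriction is imposed. The observer of Tanwani and Trenn is linear, with $\xi_k=0$ inside each detectability interval.

Put $H_k=Z_k^\top\Phi_k$. By superposition, every observer satisfies

$$z_k=H_ke_0-p_k,\qquad e(t^+)=\Phi(t)e_0-c(t)\quad(t_k\le t<t_{k+1}),\tag{3}$$

where $p_k$ and $c(t)$ are functions of $\hat z_0,\dots,\hat z_{k-1}$. They are linear if the observer is.

## 3. The Price of Linearity

**Definition 3.** The *price of linearity* $\Gamma(r)$ is the infimum of all $\kappa\ge1$ with the following property. For every system (1) with $r_k\le r$ for all $k$, and every sequence $\varepsilon$, if some observer converges at accuracy $\varepsilon$, then some linear observer converges at accuracy $\varepsilon/\kappa$.

Since $r$ is only an upper bound on the $r_k$, we may take $r\ge16$. Set

$$\omega(r)=\sqrt{\frac{\log r}{\log\log r}}.$$

**Theorem 4.** For all $r\ge16$, we have $\Gamma(r)\le1800\,\omega(r)$. As $r\to\infty$,

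$$\Gamma(r)\ge\left(\tfrac12-o(1)\right)\omega(r).$$

The lower bound holds already for constant accuracies and periodic, uniformly interval-detectable switched ODEs of dimension at most $r$.

Because $r_k\le n$, the price over all systems of dimension at most $n$ also has exact order $\omega(n)$. The two bounds are proved in Sections 5 and 6. We have not optimized the constants.

## 4. Linear observer design

Our benchmark is an observability Gramian whose weights are set by the current uncertainty. Given $\varepsilon$, let $G_0=I$ and

$$S_k=H_kG_k^{-1}H_k^\top,\quad\lambda_k=\|S_k\|,\quad\nu_k=\varepsilon_k^2\lambda_k,\quad G_{k+1}=G_k+\nu_k^{-1}H_k^\top H_k.\tag{4}$$

Let $a_k$ be a unit vector with $S_ka_k=\lambda_ka_k$. Define

$$\rho_\varepsilon(t)=\|\Phi(t)G_k^{-1/2}\|\qquad(t_k\le t<t_{k+1}),$$

and consider the corrections

$$\xi_{k+1}=\Phi_{k+1}G_k^{-1}H_k^\top(S_k+\nu_kI)^{-1}\hat z_k.\tag{5}$$

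If $H_k=0$, set $G_{k+1}=G_k$ and $\xi_{k+1}=0$ instead.

The following auxiliary result is a completion of squares of the kind used in deterministic Kalman filtering (Bertsekas and Rhodes, 1971).

**Proposition 5.**

(i) At accuracy $\varepsilon/3$, the observer (5) satisfies $|e(t^+)|\le\rho_\varepsilon(t)|e_0|$.

(ii) At accuracy $\varepsilon$, every linear observer satisfies $\mathcal E(t)\ge\rho_\varepsilon(t)$.

**Proof.** Indices with $H_k=0$ change nothing in either argument.

(i) On $[t_k,t_{k+1})$ we have $e(t^+)=\Phi(t)d_k$ and $z_k=H_kd_k$, where $d_0=e_0$ and

$$d_{k+1}=d_k-G_k^{-1}H_k^\top(S_k+\nu_kI)^{-1}\hat z_k.$$

The subtracted vector minimizes $v\mapsto|v|_{G_k}^2+|H_kv-\hat z_k|^2/\nu_k$. Expanding this function about its minimizer gives

$$|d_{k+1}|_{G_{k+1}}^2=|d_k|_{G_k}^2+\frac{|z_k-\hat z_k|^2}{\nu_k}-\hat z_k^\top(S_k+\nu_kI)^{-1}\hat z_k.$$

Accuracy $\varepsilon/3$ implies $|z_k-\hat z_k|\le\varepsilon_k|\hat z_k|/2$. The middle term is therefore at most $|\hat z_k|^2/(4\lambda_k)$, while the subtracted term is at least $|\hat z_k|^2/(2\lambda_k)$. Hence $|d_k|_{G_k}\le|e_0|$ for all $k$, which proves (i).

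(ii) Fix $t\in[t_N,t_{N+1})$ and a unit vector $v$. We take $\hat z_k=(I+\Delta_k)z_k$ with $\|\Delta_k\|\le\varepsilon_k$, choosing the matrices backwards in time. Suppose that, with $\Delta_{k+1},\dots,\Delta_{N-1}$ fixed,

$$v^\top e(t^+)=\psi_{k+1}^\top e_0-\sum_{j\le k}\alpha_j^\top\hat z_j$$

for constant vectors $\psi_{k+1},\alpha_j$. By (3), this holds initially with $\psi_N=\Phi(t)^\top v$. Substituting $\hat z_k=(I+\Delta_k)(H_ke_0-p_k)$ gives an identity of the same form with

$$\psi_k=\psi_{k+1}-H_k^\top(I+\Delta_k^\top)\alpha_k.$$

Take $\Delta_k=\pm\varepsilon_k\alpha_ka_k^\top/|\alpha_k|$, or zero if $\alpha_k=0$. By the parallelogram law, one of the signs gives

$$|\psi_k|_{G_k^{-1}}^2\ge|\psi_{k+1}-H_k^\top\alpha_k|_{G_k^{-1}}^2+\nu_k|\alpha_k|^2\ge|\psi_{k+1}|_{G_{k+1}^{-1}}^2.$$

The last expression is the minimum of the middle one over $\alpha_k$, by the matrix inversion lemma. At the end, $v^\top e(t^+)=\psi_0^\top e_0$ with $|\psi_0|\ge|G_N^{-1/2}\Phi(t)^\top v|$. Maximize over unit vectors $e_0$ and $v$. ∎

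In Example 1, $\rho_\varepsilon(k)^2=(4\varepsilon^2/(1+\varepsilon^2))^k$, which gives the claim made there.

## 5. Estimation errors of arbitrary observers

The backward argument above is unavailable when $p_k$ is nonlinear. Instead, we prepare a binary tree of possible measurement records. At each step the two branches are so far apart that the observer's prediction must miss one of them. The resulting large mismatch permits a large measurement error.

**Definition 6.** A *tree with gaps* $(g_k)$ in a set $\mathcal C\subseteq\mathbb R^d$ is a map $s:\{-1,1\}^d\to\mathcal C$ such that:

- the coordinate $s_k(\chi)$ depends only on the signs $\chi_j$ with $j\le k$;
- changing $\chi_k$ alone changes $s_k(\chi)$ by at least $g_k$ in absolute value.

The points $s(\chi)$ are its *leaves*.

The tree is supplied by the next result, proved in the Appendix.

**Proposition 7.** Let $b_0,\dots,b_N$ be orthonormal vectors in $\mathbb R^{d_0}\times\dots\times\mathbb R^{d_N}$, where $d_j\ge1$. Write $b_{jk}$ for block $j$ of $b_k$, and assume $b_{Nk}\ne0$ for all $k$. For $\delta\in(0,1]$, put

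$$w_j(s)=\sum_{k=0}^Ns_kb_{jk},\qquad K(d)=6d^{\delta/2}+30\delta^{-1/2}.$$

Then there are $\gamma_0,\dots,\gamma_N\ge0$, with $\gamma_N>0$, such that

$$\{s\in\mathbb R^{N+1}:|w_j(s)|\le K(d_j)\gamma_j\text{ for all }j\}$$

contains a tree with gaps $(\gamma_k/3)$.

We can now bound the error of every observer.

**Theorem 8.** Suppose $r_k\le r$ for all $k$, with $r\ge16$. Let $\kappa=600\,\omega(r)$ and assume $\kappa\varepsilon_k<1$ for all $k$. At accuracy $\kappa\varepsilon$, every observer satisfies

$$\mathcal E(t)\ge\frac{\rho_\varepsilon(t)}{300(\sqrt n+\omega(r))}\qquad\text{for all }t\ge0.$$

**Proof.** Fix $t\in[t_N,t_{N+1})$ and put $\eta_j=\hat z_j+p_j$. The sequences $(\eta_j)$ and $(\hat z_j)$ determine each other recursively. Thus $p_j$ is a function of $\eta_0,\dots,\eta_{j-1}$, the vector $c(t)$ is a function of $\eta_0,\dots,\eta_{N-1}$, and

$$\hat z_j-z_j=\eta_j-H_je_0.\tag{6}$$

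If $H_j=0$, we take $\eta_j=0$, which is an exact estimate. Omitting these indices and renumbering, we may assume that all $H_j$ are nonzero.

*Step 1: An orthonormal system.* For $k<N$, put

$$\mu_k=\lambda_k+\nu_k,\qquad v_k=G_k^{-1}H_k^\top a_k/\sqrt{\mu_k}.$$

Choose $v_N$ with $|v_N|_{G_N}=1$ and $|\Phi(t)v_N|=\rho_\varepsilon(t)$. All these vectors are nonzero.

Take $d_j=r_j$ for $j<N$ and $d_N=n$. For $0\le k\le N$, define $b_{Nk}=v_k$ and, for $j<N$,

$$b_{jk}=\begin{cases}-H_jv_k/\sqrt{\nu_j},&j<k,\\ \sqrt{\nu_k/\mu_k}\,a_k,&j=k,\\0,&j>k.\end{cases}$$

By (4), $|b_N|=1$, and $|b_k|^2=|v_k|_{G_k}^2+\nu_k/\mu_k=1$ for $k<N$. For $k<l$,

$$b_k^\top b_l=v_k^\top G_kv_l-a_k^\top H_kv_l/\sqrt{\mu_k}=0.$$

Apply Proposition 7 with $\delta=\log\log r/(2\log r)$. Since $r^{\delta/2}=(\log r)^{1/4}\le\omega(r)$ and $\delta^{-1/2}=\sqrt2\,\omega(r)$,

$$K(r)\le50\,\omega(r),\qquad K(n)\le50(\sqrt n+\omega(r)).$$

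Rescale the tree and the $\gamma_k$ together so that $\gamma_N=1/K(n)$.

*Step 2: Measurement records.* To each leaf $s$, assign

$$e_0=w_N(s),\qquad\eta_j=H_je_0+\sqrt{\nu_j}\,w_j(s)\quad(j<N).$$

Then $|e_0|\le1$. In $\eta_j$, the terms containing $s_k$ with $k>j$ cancel, leaving

$$\eta_j=\sqrt{\mu_j}\,s_ja_j+\sum_{k<j}s_kH_jv_k.\tag{7}$$

Consequently,

$$a_j^\top\hat z_j=a_j^\top(\eta_j-p_j)=\sqrt{\mu_j}\,(s_j-q_j),$$

where $q_j$ depends only on $s_0,\dots,s_{j-1}$. Descend the tree, choosing at each level $j<N$ a branch with $|s_j-q_j|\ge\gamma_j/6$. Two leaves $s,s'$ remain. They differ only in the last coordinate, by at least $\gamma_N/3$.

*Step 3: Both records are admissible.* For either leaf, (6) gives

$$|\hat z_j-z_j|\le50\,\omega(r)\sqrt{\nu_j}\,\gamma_j\le300\,\omega(r)\sqrt{\nu_j/\mu_j}\,|\hat z_j|\le\tfrac12\kappa\varepsilon_j|\hat z_j|.$$

As $\kappa\varepsilon_j<1$, this implies $|\hat z_j|\le2|z_j|$. Hence $|\hat z_j-z_j|\le\kappa\varepsilon_j|z_j|$.

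By (7), the two leaves produce the same data, and so the same $c(t)$. Their errors at time $t$ differ by $(s_N-s_N')\Phi(t)v_N$. One of these errors therefore has norm at least $\rho_\varepsilon(t)/(6K(n))$. ∎

Combining Theorem 8 with Proposition 5(i) yields a comparison at every time.

**Corollary 9.** Suppose $r_k\le r$ for all $k$, with $r\ge16$, and let an observer have worst-case error $\mathcal E(t)$ at accuracy $\varepsilon$. Design (5) with the sequence $\varepsilon/(600\,\omega(r))$. At accuracy $\varepsilon/(1800\,\omega(r))$, this linear observer satisfies

$$|e(t^+)|\le300(\sqrt n+\omega(r))\,\mathcal E(t)\,|e_0|\qquad(t\ge0).$$

For a convergent competitor, $\mathcal E(t)\le\beta(1,t)$. This proves the upper bound in Theorem 4.

**Remark 10.** The linear observer in Corollary 9 does not depend on the competitor, and it retains the competitor's decay rate, exponential or otherwise. No dwell-time or boundedness hypothesis is used. We also obtain an existence test: some observer converges at some constant positive accuracy if and only if $\rho_\varepsilon(t)\to0$ for some constant $\varepsilon\in(0,1)$.

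## 6. Systems attaining the bound

**Theorem 11.** Let $m\ge4$ be an integer, $L=\lceil\log_2m\rceil$ and $n=2^{mL}$. For every sufficiently small constant $\varepsilon>0$, there is a periodic, uniformly interval-detectable switched ODE of dimension $n$ such that:

(i) no linear observer converges at accuracy $\varepsilon$;

(ii) some observer converges exponentially at accuracy $\zeta=\varepsilon\sqrt m/2$.

For large $r$, put $X=\log_2r$ and $m=\lfloor X/\log_2X\rfloor$. Then $L\le\log_2X$, so $n\le r$, and $m\sim\omega(r)^2$. Thus Theorem 11 implies the lower bound in Theorem 4.

In the construction, the dominant error passes through $L+2$ measurements per period. A nonlinear observer gains a factor $\sqrt m$ in $L$ of them. The following subsections give the proof.

### 6.1. The system

Define subspaces $\mathbb R^n=V_0\supset V_1\supset\dots\supset V_L$ of dimensions $n_\ell=2^{m(L-\ell)}m^\ell$, each with an orthonormal basis, as follows. Start with the standard basis. For $\ell<L$, label the basis of $V_\ell$ as $f_{i,\chi}$, where $1\le i\le n_\ell/2^m$ and $\chi\in\{-1,1\}^m$. The basis of $V_{\ell+1}$ consists of the vectors

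$$2^{-m/2}\sum_\chi\chi_jf_{i,\chi},\qquad1\le i\le n_\ell/2^m,\quad1\le j\le m.$$

If $v\in V_{\ell+1}$ has coordinate groups $v^{(i)}\in\mathbb R^m$ in this basis, then

$$\chi^\top v^{(i)}=2^{m/2}f_{i,\chi}^\top v.\tag{8}$$

Let $U_\ell=V_\ell\cap V_{\ell+1}^\perp$. Let $v_*\in V_L$ be the unit vector whose coordinates all equal $m^{-L/2}$.

All modes have $E=I$, no input and duration one. *Reading* a subspace means using the mode with $A=0$ and with $C$ the orthogonal projector onto that subspace. One period consists of the following steps.

1. For $\ell=0,\dots,L$, read the lines spanned by the basis vectors of $V_\ell$, one after another. Then, if $\ell<L$, read $U_\ell$. We call this *stage $\ell$*.
2. Use a mode with $C=0$ and $A=\log M$, where $M$ is defined below.
3. Read $\mathbb R^n$.

With $\theta=\varepsilon^2/(1+\varepsilon^2)$, the symmetric positive definite matrix $M$ acts as multiplication by

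$$\begin{cases}\sqrt2\,\theta^{-(\ell+2)/2}&\text{on }U_\ell,\ \ell<L,\\ \sqrt2\,\theta^{-(L+1)/2}&\text{on }V_L\cap v_*^\perp,\\ \sqrt2\,\varepsilon^{-1}\theta^{-(L+1)/2}&\text{on }\mathbb Rv_*.\end{cases}$$

Because of step 3, zero output over a period forces the state to vanish throughout that period. The system is therefore uniformly interval-detectable in the sense of Tanwani and Trenn (2019, Assumption 1).

### 6.2. Failure of linear observers

Put $P_k=\Phi_kG_k^{-1}\Phi_k^\top$, so that $\rho_\varepsilon(t_k)^2=\|P_k\|$. By (4), a reading with projector $Q$ acts as

$$P\mapsto\left(P^{-1}+\frac{Q}{\varepsilon^2\|QPQ\|}\right)^{-1},$$

and step 2 acts as $P\mapsto MPM$. Both maps preserve the semidefinite order.

Start from $P=I$. Each reading in step 1 multiplies $P$ by $\theta$ on the subspace being read. After step 1, $P$ equals $\theta^{\ell+2}$ on $U_\ell$ and $\theta^{L+1}$ on $V_L$. After step 2, it equals $2/\varepsilon^2$ on $\mathbb Rv_*$ and $2$ on $v_*^\perp$. Step 3 then gives $(P^{-1}+I/2)^{-1}\succeq I$.

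By monotonicity, $\rho_\varepsilon\ge1$ at the start of every period. Proposition 5(ii) proves (i).

### 6.3. The nonlinear observer

A scalar estimate with relative error below one has the correct sign. The following form of the argument of Cover (1965) turns signs into predictions. We set $\operatorname{sign}0=1$.

**Lemma 12.** Let $\mathcal C\subset\mathbb R^d$ be nonempty and compact, and put $h(\chi)=\max_{v\in\mathcal C}\chi^\top v$. There are functions $q_j(\chi_1,\dots,\chi_{j-1})$ such that, for every $v\in\mathcal C$, the recursion $\chi_j=\operatorname{sign}(v_j-q_j)$ gives

$$\sum_j|v_j-q_j|\le\mathbb Eh.$$

The expectation is over uniform signs.

**Proof.** Take $q_j=\mathbb E[\chi_jh\mid\chi_1,\dots,\chi_{j-1}]$. The martingale expansion of $h$ is $h(\chi)=\mathbb Eh+\sum_j\chi_jq_j$. Along the recursion,

$$\sum_j|v_j-q_j|=\chi^\top v-\sum_j\chi_jq_j\le\mathbb Eh.\qquad∎$$

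We describe the observer on one period. Let $E_*$ be the norm of the error at its start; the observer does not need this number. Constants in $O(\cdot)$ depend only on $m$.

After every reading, the observer subtracts the estimate from the component just read. In stages $1,\dots,L$, it also subtracts a prediction before each scalar reading, as specified below.

Let $z^\ell,\hat z^\ell\in\mathbb R^{n_\ell}$ collect the true and estimated values of the scalar readings in stage $\ell$. After these readings, the $V_\ell$-component $g$ of the error has coordinates satisfying

$$|g_j|\le R_j^\ell:=\frac{\zeta}{1-\zeta}|\hat z_j^\ell|,\qquad\|R^\ell\|_1\le(1+O(\varepsilon))\,\zeta\|z^\ell\|_1.\tag{9}$$

The radii $R_j^\ell$ are known to the observer.

For $\ell<L$, reading $U_\ell$ returns a vector $\hat g\in U_\ell$ within distance $\zeta\|R^\ell\|_1$ of the $U_\ell$-component of $g$. The $V_{\ell+1}$-component of $g$ therefore belongs to the known compact set

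$$\mathcal C=\{v\in V_{\ell+1}:|(v+\hat g)_j|\le\bar R_j\text{ for all }j\},\qquad\bar R_j=R_j^\ell+\zeta\|R^\ell\|_1,$$

where $j$ indexes the basis of $V_\ell$.

In stage $\ell+1$, use the predictions of Lemma 12 for $\mathcal C$, written in the basis of $V_{\ell+1}$. They require only the signs of earlier estimates. By (8), for a sign vector $\chi$ with groups $\chi^{(i)}$,

$$\frac{h(\chi)+h(-\chi)}2\le2^{m/2}\sum_i\bar R_{i,\chi^{(i)}}.$$

Averaging over $\chi$, and using Lemma 12 and (9), we obtain

$$\|z^{\ell+1}\|_1\le2^{-m/2}\|\bar R\|_1\le(1+O(\varepsilon))\,2^{-m/2}\zeta\|z^\ell\|_1.\tag{10}$$

Since $\|z^0\|_1\le2^{mL/2}E_*$, it follows that $\|R^L\|_1\le(1+O(\varepsilon))\zeta^{L+1}E_*$. At the end of step 1, the error components thus have norms at most

$$\begin{cases}O(\varepsilon^{\ell+2})E_*&\text{on }U_\ell,\\ O(\varepsilon^{L+1})E_*&\text{on }V_L\cap v_*^\perp,\\ (1+O(\varepsilon))\,m^{-L/2}\zeta^{L+1}E_*&\text{on }\mathbb Rv_*.\end{cases}$$

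Step 2 multiplies the error by $M$. Step 3 and its correction multiply its norm by at most $\zeta$. The final norm is therefore at most

$$\left(\sqrt2\,(\zeta/\varepsilon)^{L+2}m^{-L/2}+O(\varepsilon)\right)E_*=\left(\frac{\sqrt2\,m}{2^{L+2}}+O(\varepsilon)\right)E_*\le\frac{E_*}2$$

for small $\varepsilon$, because $m\le2^L$. By (9) and (10), the error during the period is bounded by a fixed multiple of $E_*$. This proves (ii) and completes the proofs of Theorems 11 and 4. ∎

## 7. Conclusion

For impulsive observers driven by local estimates of dimension at most $r$, linearity costs at worst a factor of order $\sqrt{\log r/\log\log r}$ in tolerable relative error, and this order is sharp. Up to this factor, the recursion (4) describes what any observer in the class can achieve. The exact value of $\Gamma(r)$ for small $r$ is not determined here.

## Appendix A. Trees in convex sets

Lemma 13 adapts the mechanism of Guo, Fang and Lu (2026): rearrangement along lines preserves a bound on directional variation, and convexity permits passage to a mean height. The use of a barycenter follows Karingula and Lovett (2026). We need a whole tree rather than one signed sum, so we give a full proof.

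**Lemma 13.** Let $f$ be a Lipschitz, log-concave probability density that vanishes outside a compact convex set $\mathcal C\subset\mathbb R^d$. If $\int|\partial_kf|\le\Lambda$ for all $k$, then $\mathcal C$ contains a tree with all gaps equal to $1/\Lambda$.

**Proof.** For a compact convex set $F$, form $\mathsf S_kF$ by replacing each nonempty chord parallel to axis $k$ with a chord of the same length, on the same line, whose lower end is at $s_k=0$. This is Blaschke's shaking operation. It preserves volume and inclusion. It also preserves compactness and convexity, since chord length is concave and upper semicontinuous.

Let $\operatorname{pr}_i$ delete coordinate $i$. Then $\operatorname{pr}_k\mathsf S_kF=\operatorname{pr}_kF$. For $i\ne k$, each chord in direction $k$ projects isometrically into a chord of $\operatorname{pr}_iF$, so

$$\operatorname{pr}_i\mathsf S_kF\subseteq\mathsf S_k\operatorname{pr}_iF.$$

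Hence $F^\downarrow=\mathsf S_1\cdots\mathsf S_dF$ lies in $[0,\infty)^d$, has the volume of $F$, and satisfies $\operatorname{vol}(\operatorname{pr}_iF^\downarrow)\le\operatorname{vol}(\operatorname{pr}_iF)$ for every $i$.

Put $F_a=\{f\ge a\}$ for $a>0$. Then $\int_0^\infty\mathbf 1_{F_a^\downarrow}\,da$ is a probability density on $\mathcal C^\downarrow$. Its $k$th marginal density is bounded by

$$\int_0^\infty\operatorname{vol}(\operatorname{pr}_kF_a)\,da=\int_{\mathbb R^{d-1}}\max_{s_k}f\le\frac12\int|\partial_kf|\le\frac\Lambda2.$$

A density on $[0,\infty)$ with this bound has mean at least $1/\Lambda$. The barycenter $g$ therefore belongs to $\mathcal C^\downarrow$ and has all coordinates at least $1/\Lambda$.

Let $\mathcal C_k=\mathsf S_{k+1}\cdots\mathsf S_d\mathcal C$, so that $g\in\mathcal C_0$ and $\mathcal C_d=\mathcal C$. Suppose

$$(s_1,\dots,s_{k-1},g_k,\dots,g_d)\in\mathcal C_{k-1}=\mathsf S_k\mathcal C_k.$$

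The chord of $\mathcal C_k$ on the same line has length at least $g_k$. Its endpoints give two values of $s_k$ with $(s_1,\dots,s_k,g_{k+1},\dots,g_d)\in\mathcal C_k$. Iteration constructs the tree. ∎

Next we use the Gaussian correlation inequality (Royen, 2014): a standard Gaussian measure satisfies $\mathbb P(F\cap F')\ge\mathbb P(F)\mathbb P(F')$ for closed convex sets symmetric about the origin. The cosine-squared cutoff and the use of Fisher information follow Smirnov and Vershynin (2026).

**Lemma 14.** Let $T_i$ be finitely many nonzero matrices with $d$ columns, with Frobenius norms at most one and with no common nonzero null vector. Denote column $k$ of $T_i$ by $T_{i,k}$. Suppose $\beta_i\ge3$ and

$$\sum_i|T_{i,k}|^2\,\mathrm e^{-\beta_i^2/4}\le1\qquad\text{for every }k.\tag{11}$$

Then $\{s:|T_is|\le2\beta_i\text{ for all }i\}$ contains a tree with all gaps equal to $1/3$.

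**Proof.** Let $\phi_i(x)$ equal $1$ on $[0,\beta_i]$, equal $\cos^2(x-\beta_i)$ on $[\beta_i,\beta_i+\pi/2]$, and vanish beyond. Consider the probability density

$$f(s)\propto\mathrm e^{-|s|^2/2}\prod_i\phi_i(|T_is|).$$

It is log-concave, has a Lipschitz gradient, and vanishes outside the stated compact set.

On $\{f>0\}$, put $V_i(s)=-\log\phi_i(|T_is|)$. Since $\int\partial_k^2f=0$, the Cauchy–Schwarz inequality gives

$$\Big(\int|\partial_kf|\Big)^2\le\int f\,(\partial_k\log f)^2=1+\sum_i\int f\,\partial_k^2V_i.\tag{12}$$

For $\beta_i<x=|w|<\beta_i+\pi/2$, the Hessian of $w\mapsto-\log\phi_i(|w|)$ has radial eigenvalue $2/\cos^2(x-\beta_i)$ and tangential eigenvalues $2\tan(x-\beta_i)/x$. Hence, almost everywhere on $\{f>0\}$,

$$\phi_i(|T_is|)\,\partial_k^2V_i(s)\le2|T_{i,k}|^2\,\mathbf 1_{\{|T_is|>\beta_i\}}.$$

Let $\pi_i$ be the probability of $\{|T_is|>\beta_i\}$ under the normalized density obtained from $f$ by omitting the factor $\phi_i$. It follows that

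$$\int f\,\partial_k^2V_i\le2|T_{i,k}|^2\frac{\pi_i}{1-\pi_i}.$$

The product of the remaining cutoffs has symmetric convex superlevel sets. Applying the correlation inequality to these sets and integrating over the level, we obtain, for a standard Gaussian vector $Y$,

$$\pi_i\le\mathbb P(|T_iY|>\beta_i)\le\mathrm e^{-\beta_i^2/4}\det\left(I-\tfrac12T_i^\top T_i\right)^{-1/2}\le\sqrt2\,\mathrm e^{-\beta_i^2/4}<0.15.$$

Here we used Markov's inequality and $\operatorname{tr}T_i^\top T_i\le1$. By (11), the right-hand side of (12) is at most $5$. Lemma 13 applies with $\Lambda=3$. ∎

## Appendix B. Proof of Proposition 7

Put $m_{jk}=|b_{jk}|^2$. Normalization and Bessel's inequality give

$$\sum_jm_{jk}=1,\qquad\sum_km_{jk}\le d_j.$$

The matrix $(m_{jk})$ is column-stochastic, so there is a nonzero $h\ge0$ with $h_j=\sum_km_{jk}h_k$. Since $m_{Nk}>0$ for every $k$, we have $h_N>0$. Define

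$$\gamma_k=h_k^{1/(2+2\delta)}.$$

Set $s_k=0$ whenever $h_k=0$. If $h_j=0$, then $b_{jk}=0$ for all $k$ with $h_k>0$, so $w_j(s)=0$ as required. We may therefore restrict all indices to the support of $h$.

Write $s_k=\gamma_ks_k'$ and $x_{jk}=\gamma_k^2/\gamma_j^2$. Then

$$\frac{w_j(s)}{\gamma_j}=\sum_k\sqrt{x_{jk}}\,b_{jk}s_k',\qquad\sum_km_{jk}x_{jk}^{1+\delta}=1.\tag{13}$$

For each $j$, partition the indices into

$$I_{j0}=\{k:x_{jk}\le1\},\qquad I_{j\ell}=\{k:\mathrm e^{(\ell-1)/\delta}<x_{jk}\le\mathrm e^{\ell/\delta}\}\quad(\ell\ge1).$$

By (13), together with Hölder's inequality when $\ell=0$,

$$\sum_{k\in I_{j\ell}}m_{jk}x_{jk}\le c_{j\ell}^2,\qquad c_{j0}=d_j^{\delta/2},\qquad c_{j\ell}=\mathrm e^{-(\ell-1)/2}\quad(\ell\ge1).$$

Let $T_{j\ell}$ have column $\sqrt{x_{jk}}\,b_{jk}/c_{j\ell}$ for $k\in I_{j\ell}$, and zero columns otherwise. Discard the zero matrices. The remaining ones have Frobenius norms at most one. They have no common nonzero null vector, because the $b_k$ are linearly independent.

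Assign to $T_{j\ell}$ the threshold $\beta_\ell$, where $\beta_0=3$ and $\beta_\ell=3\sqrt{\ell/\delta}$ for $\ell\ge1$. If $k\in I_{j0}$, column $k$ has squared norm at most $m_{jk}$. If $k\in I_{j\ell}$ with $\ell\ge1$, its squared norm is at most

$$m_{jk}\,\mathrm e^{\ell/\delta+\ell}\le m_{jk}\,\mathrm e^{\beta_\ell^2/4}.$$

Each pair $(j,k)$ belongs to exactly one class, so (11) follows from $\sum_jm_{jk}\le1$.

Lemma 14 provides a tree in the variables $s'$ with gaps $1/3$, and hence a tree in the variables $s$ with gaps $\gamma_k/3$. At every leaf,

$$\frac{|w_j(s)|}{\gamma_j}\le2\sum_{\ell\ge0}c_{j\ell}\beta_\ell=6d_j^{\delta/2}+6\delta^{-1/2}\sum_{\ell\ge1}\sqrt\ell\,\mathrm e^{-(\ell-1)/2}.$$

By the Cauchy–Schwarz inequality, the last sum is at most $(1-\mathrm e^{-1/2})^{-3/2}<5$. Thus $|w_j(s)|\le K(d_j)\gamma_j$. ∎
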